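# Logarithmic Regret for Reinforcement Learning with Immediate Rewards and Approximately Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that repeatedly choose one of $n$ alternatives, each described by $d$ features, and see only the reward of their choice, when

- the features and the rewards are arbitrary, and
- the algorithm is compared with the best alternative of every single trial.

Let $\eta$ be the total absolute error of the best linear predictor of the rewards. We give a polynomial-time algorithm, which is not told $\eta$, whose regret after $m$ trials is at most $\eta+O(d\log m)$, however large $n$ is. The best earlier bound of this form was $\eta+O(\sqrt{dmn\log(dm)})$, and it required exponential time. Both terms of our bound are optimal, and the algorithm extends to rankings and other combinatorial actions. We also consider binary rewards whose expectations are nearly linear. There, no efficient algorithm comes close to a coefficient of 1 on $\eta$, unless noisy parities can be learned much faster than is known.

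**Keywords:** Reinforcement learning, immediate rewards, contextual bandits, agnostic learning, ranking, log-concave densities.

## 1 Introduction

A system that selects advertisements or orders search results often predicts rewards with a linear function of some features. The prediction is never exact, and it is most dangerous where it is wrong about an alternative that the system rarely tries. This paper determines how much reward must be lost for that reason.

We use the worst-case model of Long [18] and of Abe, Biermann and Long [1]. When the rewards are exactly linear, Algorithm CRO of [1] has regret at most $2d$, for any number of trials and alternatives. Its authors reported that they had not managed to analyze a version that tolerates errors. For data with total error $\eta$, the known bounds that charge each unit of error only once grow polynomially in both $m$ and $n$.

| Algorithm | Regret | Time |
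|---|---|---|
| CRO [1], for $\eta=0$ only | $2d$ | polynomial |
| CAU [1] | $\eta+3(mn)^{2/3}$ | polynomial |
| Auer [2] | $\eta+O((\eta mn)^{1/3}+\sqrt{mn})$ | polynomial |
| Auer [2] | $\eta+O(\sqrt{dmn\log(dm)})$ | $O(m^d)$ |
| **This paper** | $\eta+O(d\log m)$ | polynomial |

Our main result shows that the guarantee of CRO survives arbitrary errors, at the price of the errors themselves and one logarithm. The coefficient of $\eta$ cannot be reduced. The term $d\log m$ is necessary for large $m$, even if any constant coefficient is allowed. Randomization is necessary too.

The result holds for a wider class of problems. An action may be a ranked list, a path or a matching made of items, and the learner need only see one item's reward at a time. If the weights of the items in an action sum to at most $k$, the regret is at most $\eta+O(kd\log m)$. This gives a worst-case analysis of ranking, a direction proposed in [1].

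Abe, Biermann and Long also asked for an agnostic analysis of random binary rewards. We show that this problem has a computational barrier, even with two alternatives. Under a standard hardness assumption, no efficient algorithm with a polynomial rate of convergence can keep the coefficient of $\eta$ below $2^{(\log m)^{0.99}}$.

Our algorithm maintains a log-concave density over coefficient vectors. It tries each item with probability proportional to the standard deviation of the item's predicted reward. The cost of exploring and the cost of importance weighting are then both small multiples of the sum of these standard deviations. When the algorithm is not exploring, it hedges in a way that saves a larger multiple of the same sum. The saving pays for both costs, which is why neither $n$ nor $\sqrt m$ appears.

Recent work on misspecified and corrupted rewards allows random noise and uses smaller measures of error than $\eta$, but it amplifies the error. For a uniform error $\epsilon$, Foster and Rakhlin [12] incur a term $\sqrt n\,\epsilon m$, and Foster, Gentile, Mohri and Zimmert [10] incur $\sqrt d\,\epsilon m$. He, Zhou, Zhang and Gu [13] pay about $d$ times the total error on the chosen alternatives. For a fixed action set, Liu, Tajdini, Wagenmaker and Wei [17] pay about $\sqrt d$ times the sum of each trial's largest error. For that measure such a factor is essentially unavoidable [16].

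The closest work in technique is that of Paes Leme, Podimata and Schneider [21]. They use log-concave densities to obtain loss $O(C+d\log m)$ in contextual search with corruption $C$. Their learner receives feedback on every prediction and has no alternatives to explore. Foster and Krishnamurthy [11] combine log-concave sampling with importance-weighted surrogate losses, and obtain regret of order $\sqrt m$. Sampling in proportion to uncertainty is used in active learning [6]. The idea of spending the gap between a surrogate loss and the true loss comes from van der Hoeven [14]; see also [23]. Our main contribution is to show that this gap can pay for all of the exploration.

## 2 Continuous-valued rewards

### 2.1 The model

There are $m\ge2$ trials. In trial $t$ the learner is shown $n$ *items*, with feature vectors $x_{t,1},\dots,x_{t,n}\in\mathbf R^d$, and a finite set $W_t\subseteq[0,1]^n$ of *actions*. The components of each action sum to at most $k$, where $k\ge1$. The items have hidden rewards $y_t=(y_{t,1},\dots,y_{t,n})$. The learner picks $a_t\in W_t$ and earns $a_t\cdot y_t$. Each item $i$ has a designated action, its *probe*, which reveals $y_{t,i}$ when taken. We need no other feedback.

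The model of [1] is the case in which $W_t$ consists of the $n$ unit vectors and $k=1$. We call this the *basic case*, and call its items *alternatives*. In ranking, the $i$th component of an action is the weight of the position given to page $i$, and a probe puts page $i$ first. In general we access $W_t$ through a routine that maximizes a linear function over it.

The features, action sets and rewards together form a *run*. A run is *admissible* if $\|x_{t,i}\|\le1$ and $|y_{t,i}|\le1$ for all $t$ and $i$. Its *nonlinearity* is

$$\eta=\min_{\|v\|\le1}\ \sum_{t=1}^m\sum_{i=1}^n|v\cdot x_{t,i}-y_{t,i}|,$$

and the *regret* of an algorithm is

$$\sum_{t=1}^m\max_{w\in W_t}w\cdot y_t-\mathbf E\Big(\sum_{t=1}^m a_t\cdot y_t\Big).$$

### 2.2 Algorithm CAD

Following the naming scheme of [1], we call our algorithm CAD, for *continuous* rewards, the *agnostic* case and a *density*. It sets $\delta=1/m^2$ and $\lambda=40000k$, and starts with the uniform density $\rho_1$ on the unit ball. We have not tried to optimize constants.

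In describing trial $t$ we omit the subscript $t$ from quantities that belong to items. Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $u\cdot x_i$ when $u$ is drawn from $\rho_t$. Algorithm CAD

- computes estimates $\hat y_i$ and $s_i\in[0,1]$, which we call *accurate* if, for every $i$,
$$|\hat y_i-\mu_i|\le\sigma_i/80\qquad\text{and}\qquad\sigma_i/8\le s_i\le\sigma_i/4;$$
- calls item $i$ *open* if $s_i\ge10\delta$, and *settled* otherwise;
- sets $r_i=s_i$ for open items and $r_i=0$ for settled items, and sets
$$S=\sum_i r_i,\qquad p_i=\frac{r_i}{\max\{S,20k\}};$$
- finds a distribution over $W_t$ whose mean $\bar w$ satisfies
$$\sum_i\big(\hat y_i+r_i(1-2\bar w_i)\big)(w_i-\bar w_i)\le S/10\qquad\text{for all }w\in W_t;\tag{1}$$
- with probability $p_i$ for each $i$, takes the probe of item $i$ and sets
$$\rho_{t+1}(u)\propto\rho_t(u)\exp\Big(-\frac{\ell_i(u\cdot x_i)}{\lambda p_i}\Big),\qquad\text{where }\ell_i(z)=\max\{|z-y_i|-\delta,\,0\};$$
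- with the remaining probability, draws its action from the distribution in (1) and sets $\rho_{t+1}=\rho_t$.

Condition (1) says that $\bar w$ approximately maximizes $\sum_i\big(\hat y_iw_i+r_iw_i(1-w_i)\big)$ over the convex hull of $W_t$. The second term rewards hedging on uncertain items.

Each $\ell_i$ is convex, so every $\rho_t$ is log-concave. Appendix A shows how to carry out all the steps in polynomial time, so that on each trial, whatever the past, the estimates are accurate with probability at least $1-1/m$.

### 2.3 Upper bound

**Theorem 1** *On every admissible run, the regret of Algorithm CAD is at most*
$$\eta+Ckd\ln m,$$
*where $C$ is an absolute constant. In particular, in the basic case the regret is at most $\eta+Cd\ln m$ for every $n$.*

We need four lemmas. The first collects known facts.

**Lemma 2** ([20, Section 5]) *Marginals of log-concave densities are log-concave. If a real random variable $U$ has a log-concave density, mean $\mu$ and standard deviation $\sigma$, then its density is at most $1/\sigma$, and $\Pr(|U-\mu|\ge\tau\sigma)\le e^{1-\tau}$ for all $\tau\ge0$.*

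Integrating these two bounds gives, for every real $y$ and every integer $j\ge1$,

$$\mathbf E|U-y|\ge\sigma/4,\qquad\mathbf E|U-\mu|^j\le e\,j!\,\sigma^j.\tag{2}$$

Fix a trial, and write $M_i=\max\{|y_i-\hat y_i|,\,r_i\}$. Acting greedily would lose at most $\sum_iM_i$. The next lemma shows that hedging improves this bound by $2S/5$.

**Lemma 3** *For every $w\in W_t$,*
$$(w-\bar w)\cdot y\le\sum_{i\text{ open}}\Big(M_i-\frac{2r_i}5\Big)+\sum_{i\text{ settled}}|w_i-\bar w_i|\,|y_i-\hat y_i|.$$

**Proof:** Write $y=\hat y+(y-\hat y)$ and apply (1) to get

$$(w-\bar w)\cdot y\le\frac S{10}+\sum_i\Big(|w_i-\bar w_i|M_i-r_i(1-2\bar w_i)(w_i-\bar w_i)\Big).$$

For a settled item, the summand is $|w_i-\bar w_i|\,|y_i-\hat y_i|$. For an open item, since $|w_i-\bar w_i|\le1$ and $M_i\ge r_i$, the summand is at most

$$M_i-r_i+r_i\Big(|w_i-\bar w_i|-(1-2\bar w_i)(w_i-\bar w_i)\Big).$$

The expression in large parentheses is convex in $w_i$. It equals $2\bar w_i(1-\bar w_i)\le1/2$ both at $w_i=0$ and at $w_i=1$. So the summand is at most $M_i-r_i/2$. Adding $S/10=\sum_ir_i/10$ finishes the proof. $\square$

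Next we bound the normalizing constant of an update.

**Lemma 4** *Suppose that the estimates are accurate and that item $i$ is open. Then, for $0<T\le2000r_i$,*
$$-\ln\mathbf E_{u\sim\rho_t}\exp\big(-\ell_i(u\cdot x_i)/T\big)\ \ge\ \frac{M_i-3r_i/10}{2000r_i}.$$

**Proof:** Drop the subscript $i$ and let $U=u\cdot x$. Since $\ell\ge0$, the left side is nonincreasing in $T$, so we may take $T=2000r$. Accuracy gives $\sigma\le8r$.

Let $Z=\ell(\mu)-\ell(U)$, so that $|Z|\le|U-\mu|$. Expanding the exponential and using (2),

$$\mathbf E\,e^{Z/T}\le1+\frac{\mathbf EZ}T+e\sum_{j\ge2}\Big(\frac\sigma T\Big)^j\le1+\frac{\mathbf EZ}T+\frac{3\sigma^2}{T^2}.$$

Using $\ln(1+z)\le z$, we obtain

$$-T\ln\mathbf E\,e^{-\ell(U)/T}=\ell(\mu)-T\ln\mathbf E\,e^{Z/T}\ \ge\ \mathbf E\,\ell(U)-\frac{3\sigma^2}T\ \ge\ \mathbf E\,\ell(U)-\frac r{10}.$$

The item is open, so $\delta\le r/10$ and $\mathbf E\,\ell(U)\ge\mathbf E|U-y|-r/10$. Finally, Jensen's inequality, (2) and accuracy give

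$$\mathbf E|U-y|\ge\max\{|\mu-y|,\,\sigma/4\}\ge M-r/10.$$

Combining these three estimates proves the lemma. $\square$

Let $v$ attain the minimum in the definition of $\eta$. Write $b_{t,i}=|v\cdot x_{t,i}-y_{t,i}|$ and $\eta_t=\sum_ib_{t,i}$. As in the analysis of universal portfolios [7], we measure progress by the mass of a small copy of the ball near $v$. Define

$$V=\{(1-\delta/2)v+(\delta/2)u:\|u\|\le1\},\qquad\Phi_t=-\ln\rho_t(V).$$

The set $V$ lies in the unit ball, and each of its points is within distance $\delta$ of $v$. Also, $\Phi_t\ge0$ and $\Phi_1=d\ln(2/\delta)$.

**Lemma 5** *Fix a trial $t$, and condition on the past and on the estimates of that trial. Let $\mathrm{progress}=\mathbf E(\Phi_t-\Phi_{t+1})$ and $\mathrm{best}=\max_{w\in W_t}w\cdot y_t$. Then*
$$\lambda\,\mathrm{progress}\ge-\eta_t.\tag{3}$$
*If the estimates are accurate, then also*
$$\mathrm{best}-\mathbf E(a_t\cdot y_t)\le\eta_t+\lambda\,\mathrm{progress}+164k\delta(1+\Phi_t).\tag{4}$$

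**Proof:** Every $u\in V$ satisfies $\ell_i(u\cdot x_i)\le b_i$. So a probe of item $i$ yields

$$\Phi_t-\Phi_{t+1}\ge-\ln\mathbf E_{u\sim\rho_t}\exp\Big(-\frac{\ell_i(u\cdot x_i)}{\lambda p_i}\Big)-\frac{b_i}{\lambda p_i}.$$

Multiply by $\lambda p_i$ and sum over the open items. The first term on the right is nonnegative, which proves (3).

Now suppose that the estimates are accurate. Let $\theta=20k/\max\{S,20k\}\le1$, so that $\lambda p_i=2000\theta r_i$. The same sum, together with Lemma 4, gives

$$\lambda\,\mathrm{progress}+\sum_{i\text{ open}}b_i\ \ge\ \theta\sum_{i\text{ open}}\Big(M_i-\frac{3r_i}{10}\Big).\tag{5}$$

Note that no action loses more than $2k$ relative to the best one.

**Case 1** ($S>20k$). Since $M_i\ge r_i$, the right side of (5) is at least $7\theta S/10=14k$. This exceeds $2k$, so (4) holds.

**Case 2** ($S\le20k$). Here $\theta=1$. The algorithm probes with probability $S/(20k)$, which costs at most $S/10$ in expectation. Let $w$ be a best action. Lemma 3 and (5) give

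$$\begin{aligned}\mathrm{best}-\mathbf E(a_t\cdot y_t)&\le\frac S{10}+(w-\bar w)\cdot y\\&\le\lambda\,\mathrm{progress}+\sum_{i\text{ open}}b_i+\sum_{i\text{ settled}}|w_i-\bar w_i|\,|y_i-\hat y_i|\\&\le\lambda\,\mathrm{progress}+\eta_t+\sum_{i\text{ settled}}|w_i-\bar w_i|\,|v\cdot x_i-\hat y_i|.\end{aligned}$$

Since $\sum_i|w_i-\bar w_i|\le2k$, it remains to show that $|v\cdot x_i-\hat y_i|\le82\delta(1+\Phi_t)$ for each settled item.

If $x_i=0$, then $\hat y_i=0$ and there is nothing to prove. Otherwise $\sigma_i>0$. Every $u\in V$ has $|u\cdot x_i-\mu_i|\ge|v\cdot x_i-\mu_i|-\delta$, and $V$ has mass $e^{-\Phi_t}$. The tail bound of Lemma 2 therefore implies

$$|v\cdot x_i-\mu_i|\le\delta+\sigma_i(1+\Phi_t).$$

A settled item has $\sigma_i\le8s_i<80\delta$, and hence $|\hat y_i-\mu_i|\le\delta$. The required bound follows. $\square$

**Proof of Theorem 1:** The regret never exceeds $2km$, so we may assume that $\eta\le2km$. Summing (3) shows that, for every $t$,

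$$\mathbf E\,\Phi_t\le\Phi_1+\eta/\lambda\le\Phi_1+m/20000.$$

On a trial with inaccurate estimates, (3) shows that (4) still holds if $2k$ is added to its right side. The expected number of such trials is at most 1. Summing over the trials and using $\Phi_{m+1}\ge0$, the regret is at most

$$\eta+\lambda\Phi_1+\frac{164k}m\Big(1+\Phi_1+\frac m{20000}\Big)+2k.$$

Since $\Phi_1=d\ln(2m^2)\le3d\ln m$, the theorem holds with $C=130000$. $\square$

The same proof applies when each trial is chosen by an adversary who has seen the past. In that case $\eta$ is replaced by the expected total error of any fixed $v$ with $\|v\|\le1$. If $m$ is unknown, restarting with horizons $2,4,16,256,\dots$ changes only $C$.

### 2.4 Lower bounds

The coefficient of $\eta$ cannot be reduced. In the basic case, let all feature vectors be zero, and on each trial give reward 1 to one random alternative and reward 0 to the others. Then $\eta=m$, and every algorithm has expected regret $(1-1/n)\eta$.

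The second term is also optimal, even for algorithms that accept a larger constant coefficient.

**Theorem 6** *There is a constant $c>0$ with the following property. Let $k,A\ge1$ and $d\ge2$ be integers, and let $m\ge\max\{d,16A\}^4$. Suppose that an algorithm has regret at most $A\eta+B$ on every admissible run with two actions per trial. Then*
$$B\ge\frac{c\,kd\ln m}{\ln(2A)}.$$
*If the algorithm is deterministic, then $B\ge c\,km/(d+A)$. For $k=1$, both bounds hold in the basic case with $n=2$.*

**Proof:** Replacing each alternative by a bundle of $k$ identical items multiplies both the regret and $\eta$ by $k$. So it suffices to treat the basic case with $n=2$. We adapt the staged construction of [1, Lemma 6].

Use $d-1$ stages, numbered $j=2,\dots,d$, each consisting of $H=\lfloor m/(d-1)\rfloor\ge m/d\ge m^{3/4}$ trials. Any remaining trials have zero features and zero rewards. In stage $j$, the two alternatives have the unit vectors $e_1$ and $e_j$ as features. In the *null run*, their rewards are always $1/3$ and $0$. This run has $\eta=0$, so its regret is at most $B$.

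If $B>\lfloor\sqrt m\rfloor$, the first bound holds because $\sqrt m\ge dm^{1/4}$. Otherwise, let $\tau_l=(16A)^l\lfloor\sqrt m\rfloor$ for $l\ge0$. Whenever $\tau_{l+1}\le H$, call trials $\tau_l+1,\dots,\tau_{l+1}$ of a stage a *window*. Each stage has at least

$$\Big\lfloor\frac{\ln m}{4\ln(16A)}\Big\rfloor\ge\frac{\ln m}{8\ln(16A)}$$

windows.

We claim that, in every window of the null run, the second alternative is tried with probability more than $1/2$. Suppose that this fails for window $l$ of stage $j$. Raise the second reward to $2/3$ on all trials of that stage after the first $\tau_l$. The vector $e_1/3+2e_j/3$ shows that the new run has $\eta\le2\tau_l/3$. The algorithm behaves as in the null run until it sees a raised reward. So its regret is at least

$$\frac12\cdot\frac13\cdot(16A-1)\tau_l\ \ge\ \frac{5A\tau_l}2\ >\ \frac{2A\tau_l}3+\tau_l\ \ge\ A\eta+B,$$

a contradiction. Each window therefore contributes at least $1/6$ to the regret of the null run, and the first bound follows.

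Now suppose that the algorithm is deterministic. In some stage $j$ of the null run it tries the second alternative $N\le3B/(d-1)$ times. Raise the second reward to $2/3$ on the other trials of that stage. The algorithm sees no change. The new run has $\eta\le2N/3$ and regret at least $(H-N)/3$. Hence

$$H\le3B+(2A+1)N\le\frac{3B(d+2A)}{d-1},$$

which gives the second bound. $\square$

Telling the algorithm a bound on $\eta$ does not remove the logarithm in general. Suppose that an algorithm for $2m$ trials and $n\ge m$ alternatives has regret at most $m+B$ whenever $\eta\le m$. Take a run from the proof above, with nonlinearity $\eta'$, and fill it out with copies of the first alternative. Append $m$ trials with zero features, and in $\lfloor m-\eta'\rfloor$ of them give reward 1 to one random alternative. These trials cost at least $m-\eta'-2$. So the first $m$ trials cost at most $\eta'+B+2$, and the proof of Theorem 6 applies.

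## 3 Random binary-valued rewards

We now consider the basic case with random rewards. Each $y_{t,i}\in[0,1]$ is a probability of success, and the learner sees only an independent outcome in $\{0,1\}$ for the alternative it chooses. Regret and nonlinearity are still defined in terms of the $y_{t,i}$.

If time is unlimited, Auer's reduction [2] still gives regret $\eta+O(\sqrt{dmn\log m})$. One runs Exp4 [3] with the greedy policies of a $1/m$-net of the unit ball as experts. The expert nearest to $v$ loses at most $\eta+2$ in expectation.

We show that efficient algorithms are unlikely to come close. In the problem of *learning parity with noise* (LPN) in dimension $D$, an algorithm draws independent samples $(\xi,\beta)$, where $\xi$ is uniform in $\mathbf F_2^D$ and $\beta\in\{-1,1\}$. It must decide, with probability at least $2/3$, between two cases.

- In the *planted* case, there is a uniformly random secret $s\in\mathbf F_2^D$, and $\beta=(-1)^{s\cdot\xi}$ with probability $3/4$.
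- In the *null* case, $\beta$ is uniform and independent of $\xi$.

The fastest algorithm that we know of takes time $2^{O(D/\log D)}$ [8]. The problem is widely believed to need nearly exponential time (see [4]).

**Theorem 7** *Let $0<c<1$, $\kappa\ge0$ and $\nu>0$ be constants. Suppose that some polynomial-time algorithm for random binary rewards and $n=2$, when given a bound $\bar\eta\ge\eta$, has regret at most*
$$2^{(\log_2m)^c}\,\bar\eta+O(d^\kappa m^{1-\nu}).$$
*Then, for some $\alpha<1$, LPN in dimension $D$ can be solved in time $2^{O(D^\alpha)}$.*

Statistical query barriers for a related regression problem appear in [9]. Our proof uses a function with no low-order Fourier coefficients, as in the pattern matrix method [24], together with encodings of linear equations similar to those of [15, 4].

Let $h$ and $j$ be positive integers, and let $N=100h^2j$. Let $\omega$ be uniform in $\{-1,1\}^N$, and divide its coordinates into $j$ blocks of size $100h^2$. Define

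$$g(\omega)=\prod_{l=1}^j\Big(\frac1{10h}\sum_{i\text{ in block }l}\omega_i\Big).$$

Each factor has second moment 1 and fourth moment at most 3. So Hölder's inequality gives $3^{-j/2}\le\mathbf E|g|\le1$. For $T\subseteq\{1,\dots,N\}$, write $\hat f(T)=\mathbf E\big(f(\omega)\prod_{i\in T}\omega_i\big)$.

**Lemma 8** *There is a rational-valued function $f$, computable in time $2^{O(N)}$, such that $\hat f(T)=0$ whenever $|T|\le hj$, and $\mathbf E|f-g|\le2^{-j}\,\mathbf E|g|$.*

**Proof:** Minimizing $\mathbf E|f-g|$ under these constraints is a linear program of size $2^{O(N)}$. By duality, its value is the maximum of $\mathbf E(gP)$ over multilinear polynomials $P$ of degree at most $hj$ with $|P|\le1$ on $\{-1,1\}^N$.

Fix such a $P$. Being multilinear, it is bounded by 1 on $[-1,1]^N$. Let $\zeta_1,\dots,\zeta_j$ be independent random signs, and let $\zeta\in\{-1,1\}^N$ equal $\zeta_l$ throughout block $l$. The polynomial

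$$Q(z)=\mathbf E\big(\zeta_1\cdots\zeta_j\,P(z\zeta)\big)$$

has degree at most $hj$ and is bounded by 1 on $[-1,1]$. Its coefficient of $z^j$ is the sum of $\hat P(T)$ over the sets $T$ with exactly one element in each block. This sum equals $(10h)^j\,\mathbf E(gP)$.

By V. Markov's inequality for coefficients (see [22]), if a polynomial of degree at most $R$ is bounded by 1 on $[-1,1]$, then its coefficient of $z^j$ is at most $R^j/j!\le(eR/j)^j$. Therefore

$$\mathbf E(gP)\le(e/10)^j\le2^{-j}3^{-j/2}\le2^{-j}\,\mathbf E|g|.\qquad\square$$

**Proof of Theorem 7:** Fix a positive integer $q$ with $(q+2)c<q$. For large $h$, set

$$j=h^q,\qquad R=hj,\qquad N=100h^2j,\qquad D=Rh^2=h^{q+3}.$$

We solve LPN in dimension $D$ in time $2^{O(N)}$, which gives $\alpha=(q+2)/(q+3)$. Other dimensions can be padded to this form by appending random bits to the secret.

Take $f$ from Lemma 8. It satisfies

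$$\mathbf Ef=0,\qquad3^{-j/2}/2\le\mathbf E|f|\le2,\qquad\mathbf E|f-g|\le2^{1-j}\,\mathbf E|f|.$$

*Hidden signs.* Let $F$ be the field with $2^{h^2}$ elements, and choose distinct $\tau_1,\dots,\tau_N\in F$. Identify $F^R$ with $\mathbf F_2^D$, and define the injective $\mathbf F_2$-linear maps

$$G_i(z)=(z,z\tau_i,\dots,z\tau_i^{R-1}).$$

An alternative will be described by a vector $\pi\in F^N$. Its hidden signs are $\omega_i=(-1)^{s\cdot G_i(\pi_i)}$. With probability at least $1-N2^{-h^2}=1-o(1)$, none of the functionals $s\cdot G_i$ is zero. In that event a uniform $\pi$ gives a uniform $\omega$. In the planted case, we fix such a secret $s$.

*Features.* For each block $l$, define vectors $\phi_l$ and $\psi_l$ indexed by the pairs $(i,z)$ with $i$ in the block and $z\in F$. The entry of $\phi_l$ is $1/(10h)$ if $\pi_i=z$, and is 0 otherwise. The entry of $\psi_l$ is $(-1)^{s\cdot G_i(z)}$. Set

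$$d=1+(100h^22^{h^2})^j=2^{O(N)},\qquad\epsilon=2^{-N-3}/d,$$

$$x=\Big(\frac45,\ \frac35\,\phi_1\otimes\cdots\otimes\phi_j\Big),\qquad v=\Big(\frac58,\ \frac{5\epsilon}3\,\psi_1\otimes\cdots\otimes\psi_j\Big).$$

Then $\|x\|=1$, $\|v\|\le1$ and $v\cdot x=1/2+\epsilon g(\omega)$. The vector $x$ can be computed without knowing $s$.

*Outcomes.* To generate an alternative and its outcome, first choose a set $T$ with probability $4\epsilon|\hat f(T)|$. These probabilities sum to at most $4\epsilon2^{N+1}\le1$. If no set is chosen, let $\pi$ be uniform and let the outcome be a fair coin.

Otherwise $|T|>R$. Since Vandermonde matrices are invertible, the linear map $\pi\mapsto\sum_{i\in T}G_i(\pi_i)$ is onto $F^R$. Draw an LPN sample $(\xi,\beta)$, and choose $\pi$ uniformly from the preimage of $\xi$. Declare a success if $\beta$ equals the sign of $\hat f(T)$.

The vector $\pi$ is uniform and independent of $T$. In the null case, the outcome is a fair coin independent of $\pi$. In the planted case, $\mathbf E(\beta\mid\pi,T)=\frac12\prod_{i\in T}\omega_i$, so the probability of success given $\pi$ is

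$$y=\frac12+\epsilon\sum_T\hat f(T)\prod_{i\in T}\omega_i=\frac12+\epsilon f(\omega).$$

*The test.* Let $\gamma=\epsilon\,\mathbf E|f|/2$, so that $\gamma\ge2^{-O(N)}$. Let $m=2^{C'N}$, where the integer constant $C'$ is large enough that $d^\kappa m^{-\nu}$ and $m^{-1/2}$ are both $o(\gamma)$. Run the algorithm, within its time bound, for $m$ trials with independently generated alternatives and with $\bar\eta=2^{-\lfloor j/2\rfloor}\gamma m$. Answer "planted" if it finishes with at least $m/2+\gamma m/2$ successes. This takes time $2^{O(N)}$.

In the null case the observed outcomes are independent fair coins. By Chebyshev's inequality, the test errs with probability $o(1)$.

In the planted case, the expected total error of $v$ is

$$2m\epsilon\,\mathbf E|f-g|\le2^{3-j}\gamma m.$$

So $\eta\le\bar\eta$ with probability $1-o(1)$. On such runs the regret is $o(\gamma m)$, because $(\log_2m)^c=o(j)$. By Markov's inequality, with probability $1-o(1)$, the success probabilities of the chosen alternatives sum to within $\gamma m/4$ of $\sum_t\max_iy_{t,i}$.

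The two alternatives of a trial are independent and $\mathbf Ef=0$, so Jensen's inequality gives

$$\mathbf E\max_iy_{t,i}\ge\frac12+\epsilon\,\mathbf E\max\{f,0\}=\frac12+\gamma.$$

The sum $\sum_t\max_iy_{t,i}$ has variance at most $m$. The number of successes minus the sum of the chosen probabilities has mean zero and variance at most $m$. With probability $1-o(1)$, each of these is within $\gamma m/8$ of its mean. The algorithm then obtains at least $m/2+\gamma m/2$ successes, and the test is correct. $\square$

## 4 Conclusions and future work

When rewards are observed exactly, an efficient learner can pay for each unit of nonlinearity once, plus $\Theta(d\log m)$ for learning, regardless of the number of alternatives. When only random outcomes are observed, even a far weaker guarantee would give a much faster algorithm for LPN.

Algorithm CAD relies on sampling and has large constants. It would be useful to have a version whose updates are as cheap as those of recursive least squares. We also do not know whether the sum of the errors within a trial can be replaced by their Euclidean norm while keeping regret nearly linear in $d$ and in the error. For rankings, the case in which only the total reward of a list is observed remains open.

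## A Implementing Algorithm CAD

We count arithmetic operations and calls to the routine that maximizes linear functions over $W_t$.

### A.1 The estimates

We use the following known result [19, 5]. Given a convex $L$-Lipschitz function $\Psi$ on the unit ball of $\mathbf R^d$, one can sample within total variation distance $\zeta$ of the density proportional to $e^{-\Psi}$. The number of operations and evaluations of $\Psi$ is polynomial in $d$, $L$ and $1/\zeta$.

An open item has $r_i\ge10\delta$, and $S\le n$, so $1/(\lambda p_i)\le nm^2$. Thus $-\ln\rho_t$ is, up to an additive constant, an explicit convex function that is $nm^3$-Lipschitz.

On each trial, draw $J=16000nm$ independent points $u$, using $\zeta=1/(2mJ)$. Let $\hat y_i$ be the sample mean of $u\cdot x_i$, and let $s_i$ be one sixth of its sample standard deviation.

Suppose first that the samples are exact. By Chebyshev's inequality, $|\hat y_i-\mu_i|>\sigma_i/80$ has probability at most $6400/J$. By Chebyshev's inequality and (2), the sample mean of $(u\cdot x_i-\mu_i)^2$ differs from $\sigma_i^2$ by more than $\sigma_i^2/4$ with probability at most $1100/J$. If neither event occurs, the estimates for item $i$ are accurate. A union bound over the items gives failure probability at most $1/(2m)$. Approximate sampling adds at most $J\zeta=1/(2m)$.

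### A.2 The distribution over actions

We apply the Frank–Wolfe method to

$$\Gamma(w)=\sum_i\big(\hat y_iw_i+r_iw_i(1-w_i)\big).$$

Start with an action $\bar w$ that maximizes $\hat y\cdot w$. Then $\Gamma(\bar w)$ is within $S/4$ of the maximum of $\Gamma$ over the convex hull of $W_t$.

The left side of (1) is $\nabla\Gamma(\bar w)\cdot(w-\bar w)$. So one call to the routine either confirms (1) or finds an action $w$ that violates it. In the second case, replace $\bar w$ by $\bar w+(w-\bar w)/20$. This increases $\Gamma$ by more than $S/200-S/400=S/400$. The procedure therefore stops after at most 100 replacements, with $\bar w$ expressed as an explicit mixture of actions.
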